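# Concentration of Cascade Sizes in Continuous-Time Diffusion Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

When a campaign is forecast to reach a million people by its deadline, how far from the forecast can the actual cascade be? In discrete-time models, the best possible variance bound grows linearly with the number of diffusion steps, and a deadline in continuous time puts no limit on the number of steps. We show that this factor nevertheless disappears whenever the transmission functions have nondecreasing hazard rates, as exponential and Rayleigh functions do. Let $\sigma$ be the influence of the sources and $M$ the largest influence of a single node. On every network and for every time window, the cascade size has variance at most $400\,\sigma M$, a sub-Gaussian lower tail, and an exponential upper tail at scale $M$. The variance bound and the scale of the upper tail are optimal up to constants. Without a condition on the hazard rates, the variance bound can fail by a factor polynomial in the network size. As consequences, the variance left as a parameter in the analysis of ConTinEst has a universal bound, and the volume of a first-passage percolation ball on any vertex-transitive graph has an exponential tail at the scale of its mean.

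## 1 Introduction

The influence of a set of nodes is the expected size of the cascade that they trigger [1]. An advertiser observes only one cascade, and a sampling algorithm observes only a few, so both depend on how widely the size is spread around its expectation. The issue is explicit in ConTinEst, the algorithm of Du, Song, Gomez-Rodriguez and Zha [2] for continuous-time diffusion networks. Its sample bound [2, Theorem 1], like the later version in [3], contains the variance of the number of nodes infected within the time window. That variance is left as a parameter. We ask how large it can be for the transmission functions commonly fitted to data.

The corresponding question in discrete time is understood. Let $\sigma$ be the influence of the sources and $M$ the largest influence of one node. For cascades limited to $L$ steps, Sadeh, Cohen and Kaplan [4] proved that the variance is at most $L\sigma M$, and used a critical branching process to show that the factor $L$ is necessary. Spaeh, Haris, Ene and Nguyen [5] obtained a tail bound with the same factor. With no step limit the model is percolation, where the tree-graph inequalities of Aizenman and Newman [6] give an exponential tail only at scale $M^2$. In continuous time, general concentration results such as those of Aldous [7] concern the time needed to reach a target, rather than the number of targets reached.

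Two difficulties stand in the way of a bound at scale $M$. First, transmission rates can differ by many orders of magnitude, so a short time window may contain arbitrarily many generations. Second, cascades from different nodes overlap, and comparing them with independent branching processes can greatly overstate the influence.

We prove that the variance is $O(\sigma M)$, with corresponding tail bounds on both sides, for all transmission functions with nondecreasing hazard rates. The constants do not depend on the network, the rates, the sources or the time window. In particular, no network of exponential edges can reproduce the large fluctuations of a critical branching process. The main step is a new potential function for the infection of one target node. Its construction uses the graphical representation of Harris [8] and adapts a Cauchy–Schwarz comparison between two intensities from the sharp-threshold arguments of Lifshitz [9] and of Keevash, Lifshitz, Long and Minzer [10]. We also use elementary correlation inequalities of the kind studied in [11], which we prove directly.

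## 2 Continuous-Time Diffusion Networks

**Independent cascade model.** We use the model of [12] with the notation of [2]. Each edge $j\to i$ of a finite directed network $\mathcal G=(\mathcal V,\mathcal E)$ has an independent transmission time $\tau_{ji}\ge0$ with density $f_{ji}$. For a nonempty source set $\mathcal A$ and a time window $T>0$, the infected set $\mathcal N(\mathcal A,T)$ consists of the nodes within shortest-path distance $T$ of $\mathcal A$. We write
$$
X=|\mathcal N(\mathcal A,T)|,\qquad \sigma=\sigma(\mathcal A,T)=\mathbb E X,\qquad M=\max_{v\in\mathcal V}\sigma(\{v\},T).
$$

**Nondecreasing hazard rates.** The hazard rate of an edge is $f_{ji}(\tau)/\Pr\{\tau_{ji}>\tau\}$. We assume that it is nondecreasing, meaning that the cumulative hazard $-\log\Pr\{\tau_{ji}>\tau\}$ is a convex function from $[0,\infty)$ to $[0,\infty]$. This includes all log-concave densities: exponential, Rayleigh, uniform, and Weibull or gamma with shape at least one. Each edge may have its own distribution.

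## 3 A Poisson Process Perspective

Until Section 5.3, each edge is exponential, with rate $\lambda_{ji}$. Place *arrows* on each edge at the times of an independent Poisson process with that rate. For $t\le r$, let $S[t,r]$ be the set of nodes reachable from $S$ along arrows with increasing times in $(t,r]$. By memorylessness, $\mathcal A[0,T]$ has the law of $\mathcal N(\mathcal A,T)$. Also $(S\cup S')[t,r]=S[t,r]\cup S'[t,r]$.

The infected set $S_t=\mathcal A[0,t]$ is a Markov chain. It moves from $S$ to $S+v:=S\cup\{v\}$ at rate $\lambda_v=\lambda_v(S):=\sum_{j\in S}\lambda_{jv}$. For a function $G(S,t)$, define its increments and its drift by
$$
\nabla_vG=G(S+v,t)-G(S,t),\qquad \mathcal DG=\partial_tG+\sum_{v}\lambda_v\nabla_vG .
$$

Fix a target node $x$. Let $D(S,t)=\inf\{r\ge t:x\in S[t,r]\}$, and put
$$
F(S,s)=\Pr\{D(S,0)\le s\},\qquad \Delta_v(S,s)=F(S+v,s)-F(S,s).
$$
Both functions vanish for $s<0$. The backward equation is
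$$
\partial_sF(S,s)=\sum_v\lambda_v\Delta_v(S,s),\qquad s\ge0. \tag{1}
$$
Finally, let
$$
p(S,t)=F(S,T-t),\qquad q_v=F(\{v\},T).
$$
Then $\mathcal Dp=0$ and $0\le\nabla_vp\le q_v$. We add a superscript $x$ when several targets are present, and read $0/0$ as $0$.

## 4 The Concentration Problem

Let $Y=\sum_xp^x$. The process $Y(S_t,t)$ is a martingale from $\sigma$ to $X$, so
$$
\operatorname{Var}X=\mathbb E\int_0^T\sum_v\lambda_v(\nabla_vY)^2\,dt .
$$
Bounding one factor $\nabla_vY$ by $M$ and using (1) gives $\operatorname{Var}X\le MT\,\partial_T\sigma$. The ratio $T\,\partial_T\sigma/\sigma$ plays the role of the number of steps in [4], and it is unbounded. To remove it, we must show that jumps of size comparable to $M$ cannot recur over many generations.

## 5 Concentration of Cascade Sizes

The proof rests on two observations. The first is that a node infected at time $t$ has only $T-t$ time left, whereas $q_v$ and $M$ allow it the whole window. When we compare its actual effect with $q_v$, we therefore have $t$ units of time to spare.

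The second is that the spare time can be used in two ways at once. Divide $(0,T]$ into blocks of geometrically increasing length. Half of the spare time pays for doubling every rate in the current block, which bounds the block's contribution however many generations it contains. The other half extends the deadline. This discounts infections of the target that occur very close to $T$, and makes the contributions of the blocks summable.

### 5.1 A Potential for a Single Target

The following lemma combines the two observations (see Appendices A and B for the proof).

**Lemma 1.** *For each target $x$ there is a function $\Phi(S,t)$, $0<t\le T$, such that*

1. *$0\le\Phi\le p$;*
2. *$\nabla_v\Phi\ge0$ and $(1-p)\nabla_v\Phi\le2\nabla_vp$ for every $v$;*
3. *outside a fixed set of times accumulating only at $0$, $\Phi$ is continuously differentiable in $t$ and*
$$
\mathcal D\Phi\le-\frac1{400}\sum_v\lambda_v\frac{(\nabla_vp)^2}{q_v}.
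$$

*At the exceptional times, $\Phi(S,\cdot)$ is left-continuous and can only jump down.*

Without the weights $1/q_v$, a quadratic function of $p$ would suffice. The lemma says that these weights, which can be arbitrarily large, cost only a constant factor.

### 5.2 Combining Multiple Targets

It will be useful to count only the nodes of a nonempty set $\mathcal X\subseteq\mathcal V$. In this subsection, $X=|\mathcal N(\mathcal A,T)\cap\mathcal X|$, $\sigma=\mathbb EX$ and $M=\max_{v\in\mathcal V}\sum_{x\in\mathcal X}q_v^x$. For every $\mathcal Y\subseteq\mathcal X$, the Cauchy–Schwarz inequality gives
$$
\Big(\sum_{x\in\mathcal Y}\nabla_vp^x\Big)^2\le M\sum_{x\in\mathcal Y}\frac{(\nabla_vp^x)^2}{q_v^x}. \tag{2}
$$
Thus the single-target potentials together control the squared jumps of the whole cascade. This yields two exponential moment bounds (see Appendix C for the proof).

**Lemma 2.** *For every $\eta>0$,*
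$$
\log\mathbb Ee^{-\eta(X-\sigma)}\le200\,\eta^2\sigma M. \tag{3}
$$
*For $0<\epsilon<1$ and $\eta=\epsilon/(3200M)$,*
$$
\log\mathbb Ee^{\eta(1-\epsilon)X}\le\eta(1+\epsilon/2)\,\sigma. \tag{4}
$$

### 5.3 Overall Bound

An edge with nondecreasing hazard rate can be approximated by a network of exponential edges whose internal nodes are not counted. The approximation uses arbitrarily many nodes and arbitrarily large rates, but Lemma 2 depends on neither. We obtain our main result (see Appendix D for the proof).

**Theorem 1.** *Suppose that every transmission function has a nondecreasing hazard rate. For every network, source set and time window,*
$$
\operatorname{Var}X\le400\,\sigma M,
$$
*and for every $u>0$,*
$$
\Pr\{X\le\sigma-u\}\le\exp\Big(-\frac{u^2}{800\,\sigma M}\Big),\qquad
\Pr\{X\ge\sigma+u\}\le\exp\Big(-\frac{u^2}{20000\,M(\sigma+u)}\Big).
$$

Up to constants, which we have not optimized, these are the bounds for a sum of independent random variables with values in $[0,M]$. Here the contributions of different sources are dependent, and $M$ bounds only their expectations. One consequence is that whenever the sources are much more influential than any single node, one cascade already has size $(1+o(1))\sigma$ with high probability.

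## 6 Influence Estimation and Maximization

ConTinEst draws $n$ sets of transmission times. For each set, it estimates $X$ by $(m-1)/\sum_{l=1}^m r_*^l$, where $r_*^l$ is the least label in $\mathcal N(\mathcal A,T)$ under the $l$-th of $m$ independent exponential labelings [2, 13]. It then averages the $n$ estimates. Naive sampling averages the exact values of $X$ instead. Let $\mathrm{OPT}=\max_{|\mathcal A|\le C}\sigma(\mathcal A,T)$, so that $\mathrm{OPT}\ge M$.

**Theorem 2.** *Assume nondecreasing hazard rates, and let $\epsilon,\delta\in(0,1)$.*

1. *For $m\ge3$, the ConTinEst estimate has variance at most $\frac1n\big(800\,\sigma M+\frac{\sigma^2}{m-2}\big)$.*
2. *With probability at least $1-\delta$, naive sampling has error at most $\epsilon\,\mathrm{OPT}$ simultaneously for all $|\mathcal A|\le C$, provided that*
$$
n\ge\frac{40000\,M}{\epsilon^2\,\mathrm{OPT}}\Big(C\log|\mathcal V|+\log\frac2\delta\Big).
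$$

*Proof.* Given $X$, the sum of the least labels has a gamma distribution with shape $m$ and rate $X$. A single estimate is therefore $X\xi$, where $\xi$ is independent of $X$, $\mathbb E\xi=1$ and $\mathbb E\xi^2=\frac{m-1}{m-2}$. Its variance is $\frac{m-1}{m-2}\operatorname{Var}X+\frac{\sigma^2}{m-2}$, as in [3]. Theorem 1 gives the first claim.

For the second, apply Theorem 1 to $n$ disjoint copies of the network. This multiplies $\sigma$ by $n$ and leaves $M$ unchanged. Each source set fails with probability at most $2\exp(-n\epsilon^2\mathrm{OPT}/(40000M))$, and there are at most $|\mathcal V|^C$ nonempty source sets. ∎

By Chebyshev's inequality, three labelings and $O(1/\epsilon^2)$ samples give error $\epsilon\max\{\sigma,M\}$ with probability at least $3/4$, and the implied constant is absolute. The second claim is the continuous-time counterpart of [5, Theorem 3.10], without the factor for the number of steps. Since the naive average is monotone and submodular, greedy maximization [14] of it attains influence at least $(1-1/e-2\epsilon)\mathrm{OPT}$. These are guarantees for forward simulation. We do not claim a better running time than maximization by reverse sampling [15, 16].

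## 7 Examples

**The bounds are attained.** Take the complete network on $N$ nodes, with every rate equal to $1/N$, and $C$ sources. With $k$ nodes infected, the next infection occurs at rate $k(N-k)/N$. As $N\to\infty$, $X$ increases stochastically to a Yule population, which is a sum of $C$ independent geometric variables of mean $e^T$. In the limit,
$$
M=e^T,\qquad \sigma=Ce^T,\qquad \operatorname{Var}X=\sigma(M-1).
$$
For $C=1$ and integer $u\ge0$, the limiting tail is $\Pr\{X>u\}=(1-1/M)^u$. So the variance bound and the scale of the upper tail are optimal up to constants.

**A condition on the hazard rates is needed.** On the same network, take one source and Weibull transmission times with $\Pr\{\tau_{ji}>\tau\}=(1-1/N)^{(\tau/T)^\beta}$. As $\beta\to0$, each transmission time converges in law to $0$ with probability $1/N$ and to $\infty$ otherwise. Hence $X$ converges in law to the size of the component of a fixed vertex in the random graph $G(N,1/N)$.

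That size has mean $\Theta(N^{1/3})$. Moreover, with probability bounded away from zero, some component has at least $N^{2/3}$ vertices [17, Theorem 1.3 and Lemma 2.6]. By symmetry the second moment is $\Omega(N)$. Thus, for $\beta$ small enough in terms of $N$,
$$
\operatorname{Var}X=\Omega\big(|\mathcal V|^{1/3}\sigma M\big).
$$

**First-passage percolation on transitive graphs.** Give the edges of a locally finite, vertex-transitive undirected graph i.i.d. lengths whose density has a nondecreasing hazard rate. Let $X$ be the volume of the ball of radius $T$ about a fixed vertex. Its mean is finite, by the usual count of paths. Then
$$
\operatorname{Var}X\le400(\mathbb EX)^2,\qquad
\Pr\{X>(1+u)\,\mathbb EX\}\le\exp\Big(-\frac{u^2}{20000(1+u)}\Big).
$$
To see this, replace each edge by two independent directed edges. This preserves the law of the ball, because Dijkstra's algorithm uses an edge only from the endpoint that it reaches first. In every finite subgraph, transitivity gives $\sigma\le M\le\mathbb EX$. Now apply Theorem 1 along an exhaustion by finite subgraphs and use monotone convergence.

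The Paley–Zygmund inequality then gives $\Pr\{X\ge\mathbb EX/2\}\ge1/1604$. So the expected volume is never carried by rare realizations, whatever the degree, growth rate or geometry of the graph.

## 8 Conclusions

With nondecreasing hazard rates, the fluctuations of a continuous-time cascade are governed by its mean and by the largest influence of one node, with no dependence on the number of generations. Our argument does not cover Weibull transmission functions with a fixed shape $\beta<1$, and the counterexample above lets $\beta$ tend to zero. We leave open whether a bound depending only on $\beta$ holds, and what the best constant in the variance inequality is.

## Appendix A: Correlation Inequalities

Fix the target $x$, and abbreviate $D(S)=D(S,0)$.

**Lemma 3.** *Let $0\le r\le s$ and $\ell>0$.*

*(i) For node sets $U\subseteq U^+$ and $R$,*
$$
\Pr\{D(R)<D(U^+)\le s<D(U)\}\le F(R,s)\Pr\{D(U^+)\le s<D(U)\}.
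$$

*(ii) $(1-F(S,s))\,\Delta_v(S,r)\le\Delta_v(S,s)$.*

*(iii) If $F(S,s+\ell)\le\frac12$, then $\partial_rF(S,r)\le2F(S,s+\ell)/\ell$.*

*Proof.* Let $\omega_1,\omega_2$ be independent arrow configurations.

(i) Run the cascade from $U^+$ under $\omega_1$. Form $\omega$ from the arrows of $\omega_1$ whose tail is already infected, together with the arrows of $\omega_2$ whose tail is not yet infected. By the strong Markov property at the finitely many infection times, $\omega$ has the same law as $\omega_1$.

The cascades from $U$ and $U^+$ are the same under $\omega$ as under $\omega_1$. A path in $\omega$ that reaches $x$ strictly before $D(U^+)$ cannot use an arrow with an infected tail, so it lies in $\omega_2$. The event on the left therefore implies both $D(U^+)\le s<D(U)$ under $\omega_1$ and $D(R)\le s$ under $\omega_2$. These two events are independent.

(ii) Under $\omega_1$, let $R_t=\{z:x\in\{z\}[t,r]\}$ for $t\le r$, and let $R_t=\emptyset$ for $t>r$. Form $\omega$ by taking, at each time $t$, the arrows of $\omega_1$ with head in $R_t$ and the arrows of $\omega_2$ with head outside $R_t$. Reading time backward from $r$, we see as before that $\omega$ has the correct law and the same sets $R_t$.

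The event $\{v\in R_0,\ S\cap R_0=\emptyset\}$ depends only on $\omega_1$ and has probability $\Delta_v(S,r)$. On this event, no path from $S$ in $\omega$ uses an arrow with head in $R_t$, so every such path lies in $\omega_2$. If also $D(S)>s$ under $\omega_2$, then $D(\{v\})\le s<D(S)$ under $\omega$. Independence gives (ii).

(iii) By (1) and (ii), $\partial_rF(S,r)\le2\,\partial_{s'}F(S,s')$ for every $s'\in[s,s+\ell]$. Integrate over $s'$. ∎

## Appendix B: Lemma 1

### B.1 Blocks and Coins

Put $\rho=2/3$, $\gamma=\rho^6$, $b_k=\rho^kT$ and $r_k=T-b_k$. For $k\ge1$, *block $k$* is the interval $(b_k,b_{k-1}]$. While working in block $k$, we write $b=b_{k-1}$ for its right endpoint and $\ell=b/3$ for its length.

Let $\omega'$ be an arrow configuration whose rates are doubled inside the block and unchanged elsewhere. Toss a fair coin for each arrow inside the block, and keep the arrow on heads. The result $\omega$ has the original law. The notations $S[t,r]$ and $D(S,t)$ refer to $\omega$.

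Let $\phi(U)\in[0,1]$ be a function of a node set $U$ and of the arrows after time $b$. For $t$ in the block, average over the coins to define
$$
\mu_\phi(S,t)=\mathbb E\big[\phi(S[t,b])\mid\omega'\big].
$$
We claim that
$$
\mathcal D\,\mathbb E\mu_\phi=0,\qquad
\mathcal D\,\mathbb E\mu_\phi^2=\frac12\sum_v\lambda_v\,\mathbb E(\nabla_v\mu_\phi)^2. \tag{5}
$$
The first identity is the backward equation. For the second, let $Q(S,S')=\mathbb E[\mu_\phi(S,t)\mu_\phi(S',t)]$. This is an expectation over two cascades that share $\omega'$ but use independent coins. The pair is a finite Markov chain. Each edge acts on the first cascade only, on the second only, or on both, each at half its original rate. Hence
$$
-\partial_tQ(S,S)=\frac12\sum_v\lambda_v\big[2Q(S+v,S)+Q(S+v,S+v)-3Q(S,S)\big].
$$
Subtracting this from $\sum_v\lambda_v[Q(S+v,S+v)-Q(S,S)]$ proves (5). The time derivatives here are continuous and bounded uniformly in $\phi$.

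### B.2 Construction

In block $k$, let $\mu=\mu_\phi$ for $\phi(U)=F(U,T-b)$. Let $\nu_a=\mu_\phi$ for $\phi(U)=\mathbb I\{D(U,b)\le r_{k+a}\}$. Since $D(S[t,b],b)=\max\{D(S,t),b\}$,
$$
\mathbb E\mu=p(S,t),\qquad \mathbb E\nu_a=F(S,r_{k+a}-t)\,\mathbb I\{r_{k+a}\ge b\}. \tag{6}
$$
For $a\in\{0,1,6,7,8,\dots\}$, define potentials and weights by
$$
\begin{aligned}
\Gamma_0&=\mathbb E\big[\mu-\tfrac12\mu^2\big], & c_0&=\sqrt8,\\
\Gamma_1&=F(S,T-(1+\gamma)t), & c_1&=2/\sqrt\gamma,\\
\Gamma_a&=\mathbb E\big[\nu_a-\tfrac12(\nu_a-\nu_{a-1})^2\big], & c_a&=2\sqrt{8\rho^a}\qquad(a\ge6).
\end{aligned}
$$
Then $\sum_ac_a<2.83+6.75+9.14<20$. Set
$$
\Phi=\frac1{20}\sum_ac_a\Gamma_a .
$$

**Property 1.** We have $0\le\mu\le1$ and $0\le\nu_{a-1}\le\nu_a\le1$. In particular,
$$
\mathbb E\nu_{a-1}\le\Gamma_a\le\mathbb E\nu_a\qquad(a\ge6). \tag{7}
$$
By (6), every $\Gamma_a$ lies in $[0,p]$, and so does $\Phi$.

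**Property 2.** The variables $\mu$ and $\nu_a$ increase with $S$. The expressions inside the expectations defining $\Gamma_0$ and $\Gamma_a$, $a\ge6$, have all their partial derivatives in $[0,1]$. Together with (6) and the definition of $\Gamma_1$, this gives, for every $a$,
$$
0\le\nabla_v\Gamma_a\le2\max_{0\le s\le T-t}\Delta_v(S,s).
$$
Now apply Lemma 3(ii).

**Exceptional times.** These are the block endpoints and the time $T/(1+\gamma)$, after which $\Gamma_1$ drops to zero. At the right endpoint $b$ of block $k\ge2$, we have $\Gamma_0=p-p^2/2$. In the next block, Jensen's inequality gives $\Gamma_0\le p-p^2/2$. For $a\ge6$ and $t$ in block $k-1$, (6) and (7) give
$$
\Gamma_a(S,t)\le F(S,r_{k+a-1}-b)\le\Gamma_a(S,b).
$$
So all jumps are downward.

**Property 3.** By (1) and (5), $\mathcal D\Gamma_a=-\sum_v\lambda_vd_a$, where
$$
d_0=\tfrac14\mathbb E(\nabla_v\mu)^2,\qquad
d_1=\gamma\,\Delta_v(S,T-(1+\gamma)t),\qquad
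d_a=\tfrac14\mathbb E\big(\nabla_v(\nu_a-\nu_{a-1})\big)^2\quad(a\ge6).
$$
The uniform bound on derivatives allows termwise differentiation of $\Phi$. In B.3 we prove that, for all $S,t,v$,
$$
\nabla_vp\le\sqrt{q_v}\,\sum_ac_a\sqrt{d_a}. \tag{8}
$$
The Cauchy–Schwarz inequality then gives $(\nabla_vp)^2/q_v\le20\sum_ac_ad_a$, which is Property 3.

### B.3 Proof of Inequality (8)

Fix $S$, $v$ and a time $t$ in block $k$. Put
$$
U=S[t,b],\qquad U^+=(S+v)[t,b],\qquad D_v=D(\{v\},t).
$$
Then $\nabla_vp$ is the probability of the event
$$
\mathcal P=\{D_v\le T<D(S,t)\}=\{D(U^+,b)\le T<D(U,b)\}.
$$
Let $R\supseteq\{v\}[t,b]$ be the set reached from $v$ using *all* arrows of $\omega'$ in $(t,b]$. Define
$$
D'=D(R,b),\qquad B=F(R,T-b+\ell).
$$
Both are functions of $\omega'$. Doubling the rates is equivalent to doubling the elapsed time. Since $b-t\le\ell$ and $b=3\ell$,
$$
\mathbb EB=F\big(\{v\},\,2(b-t)+T-b+\ell\big)\le q_v. \tag{9}
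$$
This is where the spare time is spent. We now split $\mathcal P$ into cases.

**The case $B>1/2$.** Given the arrows and coins up to time $b$, the probability of $\mathcal P$ is $F(U^+,T-b)-F(U,T-b)$. Also $\Pr\{B>\frac12\}\le2q_v$ by (9). Averaging over the coins and applying Cauchy–Schwarz,
$$
\Pr\{\mathcal P,\ B>\tfrac12\}=\mathbb E\big[\mathbb I\{B>\tfrac12\}\,\nabla_v\mu\big]\le\sqrt{8q_vd_0}. \tag{10}
$$

**The case $B\le1/2$.** Here $x\notin R$, so $b<D'\le D_v$ and $D(U^+,b)=\min\{D(U,b),D_v\}$. On $\mathcal P$, this minimum equals $D_v$.

Condition on the arrows and coins up to $b$, and apply Lemma 3(i) from time $b$. Since $F(R,T-b)\le\frac12$, the event $D'<D_v$ accounts for at most half of the conditional probability of $\mathcal P$. Therefore
$$
\Pr\{\mathcal P,\ B\le\tfrac12\}\le2\Pr\mathcal Q,\qquad
\mathcal Q:=\mathcal P\cap\{B\le\tfrac12,\ D'=D_v\}. \tag{11}
$$
On $\mathcal Q$, almost surely $D_v<T$. So either $D_v\le r_{k+5}$, or $D_v$ lies in one of the intervals $J_a=(r_{k+a-1},r_{k+a}]$ with $a\ge6$.

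**Early arrivals.** We have $r_{k+5}=T-\gamma b\le T-\gamma t$. Hence
$$
\Pr\{\mathcal Q,\ D_v\le r_{k+5}\}\le\Delta_v(S,T-(1+\gamma)t)\le\sqrt{q_vd_1/\gamma}. \tag{12}
$$
The last step holds because the middle term equals $d_1/\gamma$ and is at most $q_v$.

**Arrivals close to the deadline.** Fix $a\ge6$. The event $\mathcal H=\{B\le\frac12,\ D'\in J_a\}$ is determined by $\omega'$. The interval $J_a$ has length $\rho^a\ell$. Conditioning on $R$, then using Lemma 3(iii) with $s=T-b$ and (9), gives
$$
\Pr\mathcal H\le2\rho^aq_v.
$$
Consider
$$
\Xi=\mathbb I\{D(U^+,b)\in J_a\}-\mathbb I\{D(U,b)\in J_a\}.
$$
On $\mathcal H$ we have $D_v\ge D'>r_{k+a-1}$. Taking the minimum with $D_v$ therefore cannot move an arrival time out of $J_a$, and so $\Xi\ge0$ on $\mathcal H$. Moreover, $\Xi=1$ on $\mathcal Q\cap\{D_v\in J_a\}$, which is a subset of $\mathcal H$. Since $\mathbb E[\Xi\mid\omega']=\nabla_v(\nu_a-\nu_{a-1})$, Cauchy–Schwarz gives
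$$
\Pr\{\mathcal Q,\ D_v\in J_a\}\le\mathbb E\big[\mathbb I_{\mathcal H}\,\nabla_v(\nu_a-\nu_{a-1})\big]\le\sqrt{8\rho^aq_vd_a}. \tag{13}
$$
Combining (10)–(13) proves (8), and with it Lemma 1. ∎

## Appendix C: Lemma 2

All sums over $x$ range over $\mathcal X$. Put $Y=\sum_xp^x$ and $\Psi=\sum_x\Phi^x$. In both parts we start the chain from $\mathcal A$ at a time $t_0>0$, so that only finitely many exceptional times occur, and let $t_0\to0$ at the end.

**Proof of (3).** Let $g(S,t)=\mathbb E\exp(-\eta|S[t,T]\cap\mathcal X|)$. Then $\mathcal Dg=0$, and
$$
\kappa_v:=g(S+v,t)/g(S,t)\in(0,1].
$$
Consider the slowed chain with rates $\kappa_v\lambda_v$, and denote its drift operator by $\widetilde{\mathcal D}$. We have
$$
\begin{aligned}
\widetilde{\mathcal D}\log g&=\sum_v\lambda_v(1-\kappa_v+\kappa_v\log\kappa_v)\ge\frac12\sum_v\lambda_v(1-\kappa_v)^2,\\
\widetilde{\mathcal D}Y&=-\sum_v\lambda_v(1-\kappa_v)\nabla_vY,\\
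\widetilde{\mathcal D}\Psi&\le\mathcal D\Psi\le-\frac1{400M}\sum_v\lambda_v(\nabla_vY)^2.
\end{aligned}
$$
The last line uses $\nabla_v\Psi\ge0$, Property 3 and (2). Hence $Z=\log g+\eta Y-200\eta^2M\Psi$ satisfies
$$
\widetilde{\mathcal D}Z\ge\frac12\sum_v\lambda_v\big(1-\kappa_v-\eta\nabla_vY\big)^2\ge0,
$$
and can only jump up at the exceptional times. It is therefore a submartingale along the slowed chain. Since $Z(S,T)\le0$ for every $S$, we get $Z(\mathcal A,t_0)\le0$. Using $\Psi\le Y$ and letting $t_0\to0$ gives (3).

**Proof of (4).** Now use the original chain. Let $\zeta_x$ be the first time at which $p^x(S_t,t)\ge1-\epsilon$, or $T$ if there is no such time. Call $x$ *active* before $\zeta_x$, and define
$$
Z_t=\sum_x\Big(p^x+\frac\epsilon2\Phi^x\Big)(S_{t\wedge\zeta_x},\,t\wedge\zeta_x),\qquad
\Sigma_t=\sum_v\lambda_v\sum_{x\text{ active}}\frac{(\nabla_vp^x)^2}{q_v^x}.
$$
By Property 3, the drift of $Z_t$ is at most $-\epsilon\Sigma_t/800$. For an active target, $1-p^x\ge\epsilon$. Property 2 then shows that infecting $v$ changes $Z_t$ by an amount $w_v$ satisfying
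$$
0\le w_v\le2\sum_{x\text{ active}}\nabla_vp^x\le2M.
$$
By (2), $\sum_v\lambda_vw_v^2\le4M\Sigma_t$. Since $\eta w_v\le1$ and $e^w\le1+w+w^2$ on $[0,1]$, the drift of $e^{\eta Z_t}$ is at most
$$
e^{\eta Z_t}\Big(-\frac{\eta\epsilon}{800}+4\eta^2M\Big)\Sigma_t=0.
$$
Its jumps at the exceptional times are downward, so it is a supermartingale.

Initially $Z_{t_0}\le(1+\epsilon/2)\sigma$. Every target infected by time $T$ contributes at least $1-\epsilon$ to $Z_T$, and the other contributions are nonnegative. Letting $t_0\to0$ gives (4). ∎

## Appendix D: Theorem 1

We first extend (3) and (4) to nondecreasing hazard rates. Let $H$ be the cumulative hazard of an edge $j\to i$. It is convex, nondecreasing and continuous as a map into $[0,\infty]$, with $H(0)=0$. By taking maxima of $0$ and finitely many supporting lines, we can approximate $H$ pointwise by functions
$$
\sum_l\alpha_l(\tau-\theta_l)_+,\qquad \alpha_l>0,\quad\theta_l\ge0.
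$$
Such a function is the cumulative hazard of $\min_l(\theta_l+E_l)$, where the $E_l$ are independent exponentials with rates $\alpha_l$.

Replace the edge by parallel directed paths from $j$ to $i$, one for each $l$, with new internal nodes. Path $l$ consists of $L$ exponential edges of rate $L/\theta_l$, followed by one of rate $\alpha_l$. If $\theta_l=0$, omit the first $L$ edges. As $L\to\infty$, the length of this path converges in law to $\theta_l+E_l$. A diagonal choice therefore gives a sequence of exponential networks in which the independent passage times across the replacements converge in law to the original transmission times.

Apply Lemma 2 to these networks, with $\mathcal X$ the set of original nodes. A new node on the replacement of $j\to i$ can reach $\mathcal X$ only through $i$. The maximum defining $M$ is therefore attained at an original node.

In the original network, almost surely no simple path has length exactly $T$. Hence the law of $X$ converges along the sequence, and so do $\sigma$ and $M$. Since $X\le|\mathcal V|$ throughout, (3) and (4) pass to the limit.

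Dividing (3) by $\eta^2/2$ and letting $\eta\to0$ gives $\operatorname{Var}X\le400\,\sigma M$. Markov's inequality and (3), with $\eta=u/(400\sigma M)$, give the lower tail.

For the upper tail, take $\epsilon=u/(3(\sigma+u))$ in (4). Then
$$
(1-\epsilon)(\sigma+u)-(1+\epsilon/2)\sigma\ge u-\tfrac32\epsilon(\sigma+u)=\frac u2,
$$
and Markov's inequality gives
$$
\Pr\{X\ge\sigma+u\}\le e^{-\eta u/2}=\exp\Big(-\frac{u^2}{19200\,M(\sigma+u)}\Big).\qquad∎
$$
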